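# Online POMDP Planning with Graded Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Scenario-based planners for partially observable Markov decision processes (POMDPs) optimize a policy tree on $K$ sampled scenarios and regularize it against overfitting. Ye, Somani, Hsu, and Lee (2017) showed that their DESPOT planner, suitably tuned, has regret of order $\sqrt{|\pi|\ln(KD|A||Z|)/K}$ against a policy $\pi$ with $|\pi|$ nodes. Here $D$ is the search depth, and $A$ and $Z$ are the action and observation sets. We first remove $K$, $D$, and $|Z|$ from the logarithm, which gives the minimax rate. We then introduce a *graded regularizer* that needs no tuning and replaces $|\pi|$ by an *effective size* $\|\pi\|\le|\pi|$. The effective size can be exponentially smaller than the size, and it can be finite for infinite trees. Lower bounds show that it determines the asymptotic minimax regret for each finite tree up to a factor $O(\sqrt{1+\ln|\pi|})$. There are POMDPs on which every penalty based on size alone has regret $\Omega(K^{-1/3})$, while the graded regularizer has regret $O(\sqrt{\ln K/K})$.

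## 1. Introduction

A POMDP describes an agent that must act on noisy and incomplete information. Exact planning is out of reach for large models, so practical planners work with samples from a simulator. The DESPOT planner (Somani et al., 2013; Ye et al., 2017) draws $K$ *scenarios* and searches the part of the belief tree that they visit. The size of this tree grows with $K$, so it matters how many scenarios are needed.

The main theorem of Ye et al. (2017, Theorem 3.2) gives a competitive answer. Their planner maximizes empirical value minus a fixed charge per policy node. Suppose that values lie in $[0,1]$ and that the charge is tuned to a comparison policy $\pi$. The regret is then

$$O\Bigl(\sqrt{|\pi|\ln(KD|A||Z|)/K}+\gamma^D\Bigr),\tag{1}$$

where $\gamma$ is the discount factor. This bound has two weaknesses. It deteriorates as the observation space grows, and it is vacuous when that space is infinite. It also counts a rare or distant contingency as heavily as the first decision.

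This paper addresses both. We show that a charge proportional to $\ln|A|$ per node suffices, however many observations there are (Theorems 3.1 and 3.2). The proof replaces the counting of policy trees by an induction on exponential moments. We then let the charge vary across the tree and optimize it together with the policy. Our main result (Theorem 4.2) is that this planner has regret

$$O\Bigl(\sqrt{\|\pi\|\ln|A|/K}+\gamma^D\Bigr)\tag{2}$$

against all policies simultaneously.

The gain can be polynomial. Suppose that an optimal policy has at most $B$ possible observations at each step, and let $\kappa=\ln B/\ln(1/\gamma)\ne2$. For regret $\epsilon$, bound (1) asks for about $\epsilon^{-(2+\kappa)}$ scenarios. Bound (2) asks for $O(\epsilon^{-\max\{2,\kappa\}})$, which is optimal. We also prove that no penalty depending only on size can attain (2).

Section 2 gives the background. Section 3 sharpens the analysis of the size penalty and defines the effective size. Section 4 presents the graded planner and its guarantee, and Section 5 gives lower bounds. Section 6 discusses limitations, and Section 7 concludes.

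## 2. Background

### 2.1 Planning with Sampled Scenarios

We consider a POMDP with a finite action set $A$, where $|A|\ge2$, and a finite or countable observation set $Z$. The state space is arbitrary. Rewards $R(s,a)$ lie in $[0,R_{\max}]$, and $\gamma\in(0,1)$. Discounted returns thus lie in $[0,M]$, where $M=R_{\max}/(1-\gamma)$.

A node $b$ of the belief tree is an action-observation history. The root $b_0$ carries the current belief. We write $\Delta(b)$ for the depth of $b$, $b^-$ for its parent, and $baz$ for its child under action $a$ and observation $z$.

Fix a *default policy* $\pi_0$ that maps histories to actions. A *policy tree* $\pi$ is a set of nodes labeled with actions, such that $baz\in\pi$ only if $b\in\pi$ and $b$ has label $a$. The agent follows the labels while its history lies in $\pi$, and follows $\pi_0$ afterwards. The *size* $|\pi|$ is the number of these nodes, which Ye et al. call internal nodes. We allow infinite trees, so every deterministic policy is represented. We write $V_\pi$ for the value of $\pi$ at $b_0$, and $p(b)$ for the probability that $\pi$ visits $b\in\pi$.

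A *scenario* consists of a start state drawn from $b_0$ and the random numbers that drive a simulator. It determines the trajectory under every action sequence. Given $K$ independent scenarios, let $\Phi_b$ be the set of those that reach $b$ under the actions in $b$. For each $a$, the sets $\Phi_{baz}$, $z\in Z$, partition $\Phi_b$. The empirical value $\hat V_\pi$ is the average return of $\pi$ over the scenarios.

The DESPOT $\mathcal D$ of height $D$ consists of the nodes of depth at most $D$ with $\Phi_b\neq\emptyset$. Let $\Pi$ be the countable set of finite policy trees whose nodes have depth less than $D$. Let $\Pi_{\mathcal D}\subseteq\Pi$ consist of those contained in $\mathcal D$. Deleting the unvisited nodes of $\pi\in\Pi$ gives a member of $\Pi_{\mathcal D}$ with the same empirical value.

### 2.2 Related Work

Kearns, Mansour, and Ng (1999) and Ng and Jordan (2000) evaluate a whole policy class on shared samples, with an error governed by the complexity of the class. The DESPOT bound depends instead on the size of the comparison policy. Luo et al. (2019) extend it to importance sampling. To our knowledge, (1) has remained the best bound of this kind for general POMDPs.

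Later guarantees use more information about the model. Lim et al. (2023) point out the dependence of (1) on $|Z|$. They avoid it by weighting particles, which requires the observation density and a bound on a Rényi divergence. Kong and Indelman (2026) analyze tree search under regularity assumptions on the observation model. These results cover continuous observations and are not directly comparable with ours, which use only simulated trajectories.

The idea that rarely visited nodes should count for less comes from classification trees. Golea et al. (1997) use an effective number of leaves. Mansour and McAllester (2000) and Scott and Nowak (2006) develop bounds that depend on the probabilities of cells, and Scott and Nowak obtain faster rates this way than with size penalties. Those bounds pay for encoding the nodes, which here would reintroduce $|Z|$.

Node-by-node analysis is also standard in games (Zinkevich et al., 2007), as are node-dependent learning rates (Fiegel et al., 2023). The nearly optimal full-information bound of Fan, Kroer, and Farina (2024) depends on the number of pure strategies in the entire tree. Our proofs use symmetrization with a negative offset, as in Liang, Rakhlin, and Sridharan (2015). The exponent $\max\{2,\kappa\}$ has an analogue in open-loop planning, with $|A|$ in place of $B$ (Bubeck & Munos, 2010).

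## 3. Size and Effective Size of Policy Trees

We begin with a uniform bound on the estimation error. All proofs are in Appendix A.

**Theorem 3.1.** *Let $\tau,\alpha\in(0,1)$, $\beta>0$, and $c\ge\ln(1+|A|+4|A|/\beta)$. With probability at least $1-\tau$, every $\pi\in\Pi$ satisfies*

$$V_\pi\ge\frac{1-\alpha}{1+\alpha}\hat V_\pi-\frac{M}{1+\alpha}\left(\frac{\ln(1/\tau)+c|\pi|}{\alpha K}+\alpha\beta\right).$$

Maximizing the right-hand side gives a competitive policy.

**Theorem 3.2.** *With the same parameters, let $\hat\pi$ maximize $(1-\alpha)\hat V_{\pi'}-Mc|\pi'|/(\alpha K)$ over $\pi'\in\Pi_{\mathcal D}$. For any finite policy tree $\pi$, with probability at least $1-\tau$,*

$$V_{\hat\pi}\ge\frac{1-\alpha}{1+\alpha}V_\pi-\frac{M}{1+\alpha}\left(\frac{\ln(2/\tau)+c|\pi|}{\alpha K}+\alpha\beta+(1-\alpha)\Bigl(\sqrt{\tfrac{\ln(2/\tau)}{2K}}+\gamma^D\Bigr)\right).$$

The choice $\beta=\ln4/(\alpha^2K)$ permits $c=\ln(5K|A|)$. It recovers Theorems 3.1 and 3.2 of Ye et al., constants included, whenever $D|Z|\ge5$.

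The choice $\beta=1$ also removes $K$ from the logarithm. Take $c=\ln(1+5|A|)$ and $\alpha^2=(cn+\ln(2/\tau))/(3K)$, assuming that this is below $1$. Then for $|\pi|\le n$,

$$V_{\hat\pi}\ge V_\pi-M\left(5\sqrt{\frac{n\ln(1+5|A|)+\ln(2/\tau)}{K}}+\gamma^D\right).\tag{3}$$

To go further, we need a measure that reflects where the agent spends its time. Let $\pi$ be a nonempty policy tree. Let $\zeta\in\{0,1,\dots\}$ be an independent random time with $\Pr(\zeta\ge t)=\gamma^{2t}$. Let $b_*$ be the last node of $\pi$ that the agent visits at or before time $\zeta$.

A *weighting* is a function $w$ on $\pi$ that is nondecreasing along paths and has $w(b_0)=1$. By convention, $w(b_0^-)=1$. The *effective size* of $\pi$ is

$$\|\pi\|=\inf_w\ \mathbb E[w(b_*)]\cdot\sum_{b\in\pi}\frac{1+\ln\bigl(w(b)/w(b^-)\bigr)}{w(b)}.\tag{4}$$

A large weight makes a node cheap in the sum, and it adds little to the expectation if the node is rare or deep. Indeed, for any $x$ that is nondecreasing along paths from $b_0^-$, telescoping gives

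$$\mathbb E[x(b_*)]=x(b_0^-)+\sum_{b\in\pi}p(b)\gamma^{2\Delta(b)}\bigl(x(b)-x(b^-)\bigr).\tag{5}$$

Three cases illustrate the definition.

- Always $1\le\|\pi\|\le|\pi|$. For the upper bound, take $w\equiv1$.
- Suppose that $\pi$ consists of a root and $n$ children of total probability at most $1/n$. Weight $n$ on the children gives
$$\|\pi\|\le2(2+\ln n).\tag{6}$$
- Suppose that each node has at most $B$ children and depth less than $d\le\infty$. Taking $w(b)=(\sqrt B/\gamma)^{\Delta(b)}$ gives
$$\|\pi\|\le\Bigl(1+\ln\frac{\sqrt B}{\gamma}\Bigr)\Bigl(\sum_{t<d}(\gamma\sqrt B)^t\Bigr)^2.\tag{7}$$
This is finite even for $d=\infty$ if $\gamma^2B<1$.

## 4. Online Planning with a Graded Regularizer

The planner knows neither the comparison policy nor its best weighting, so it searches over both. Put $\eta_0=1/\sqrt K$. A *graded policy* $(\pi,\eta)$ consists of a tree $\pi\in\Pi$ and a *rate* $\eta(b)\in\{\eta_0,2\eta_0,4\eta_0,\dots\}$ for each $b\in\pi$. With the convention $\eta(b_0^-)=\eta_0$, we require

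$$\eta(b^-)\le\eta(b)\le\gamma^{-\Delta(b)}/16.\tag{8}$$

The charge for a node with rate $\eta'$ whose parent has rate $\eta$ is

$$\lambda_b(\eta,\eta')=\frac MK\left[\frac{4\ln(5|A|)+8\ln(\eta'/\eta)}{\eta'}+8|\Phi_b|\gamma^{2\Delta(b)}(\eta'-\eta)\right].\tag{9}$$

Raising the rate thus makes the nodes below cheaper, in return for a toll on each scenario that passes. The *graded planner* returns a policy $\hat\pi$ that, together with its rates, maximizes

$$\nu(\pi,\eta)=\hat V_\pi-\sum_{b\in\pi}\lambda_b\bigl(\eta(b^-),\eta(b)\bigr).$$

All charges are positive, so the maximum is attained in $\Pi_{\mathcal D}$.

### 4.1 Dynamic Programming

Let $\rho(b,a)$ be the sum over $\Phi_b$ of the immediate rewards of $a$ at $b$. Let $\ell_0(b)$ be the sum over $\Phi_b$ of the returns of $\pi_0$ from $b$ onward. Both are discounted to time $0$ and divided by $K$. The best contribution of a subtree at $b$, given the parent's rate $\eta$, satisfies

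$$\nu^*(b,\eta)=\max\Bigl\{\ell_0(b),\ \max_{a,\eta'}\Bigl[\rho(b,a)-\lambda_b(\eta,\eta')+\sum_{z:\,baz\in\mathcal D}\nu^*(baz,\eta')\Bigr]\Bigr\}.\tag{10}$$

Here $\eta'$ ranges over the rates allowed by (8), and $\nu^*(b,\eta)=\ell_0(b)$ at depth $D$.

There are at most $J=1+\log_2(\sqrt K\gamma^{-D})$ rates. The recursion uses the same simulations as the dynamic program of Ye et al. and $O(J^2)$ times as many arithmetic operations. Appendix B gives pseudocode.

### 4.2 Analysis

Up to a term common to all policies, the regularized value is a lower confidence bound on the true value.

**Theorem 4.1.** *For any $\tau\in(0,1)$, with probability at least $1-\tau$, every graded policy satisfies*

$$V_\pi\ge\nu(\pi,\eta)-M\,\frac{2+\sqrt{2\ln(1/\tau)}}{\sqrt K}.$$

This leads to our main result.

**Theorem 4.2.** *Let $\hat\pi$ be the output of the graded planner. For any $\tau\in(0,1)$, with probability at least $1-\tau$, every nonempty policy tree $\pi$, finite or infinite, satisfies*

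$$V_{\hat\pi}\ge V_\pi-M\left(50\sqrt{\frac{\|\pi\|\ln(5|A|)}{K}}+\sqrt{\frac{8\ln(2/\tau)}{K}}+\gamma^D\right).$$

*The term $\gamma^D$ can be dropped if $\pi$ has no node of depth $D$.*

The planner does not depend on $\tau$, so integrating the tail bounds the expected regret as well. If a search stops within $\epsilon$ of the maximum of $\nu$, the proof gives the same bound with an extra term $\epsilon$.

**Corollary 4.3.** *Suppose that some optimal policy has at most $B\ge2$ possible observations after each of its histories. Let $\kappa=\ln B/\ln(1/\gamma)\neq2$ and $\gamma^D\le K^{-1/2}$. Then the graded planner has expected regret $O(MK^{-1/\max\{2,\kappa\}})$, with a constant depending only on $\gamma$, $B$, and $|A|$.*

The planner need not know $B$, and other policies may generate infinitely many observations.

## 5. Lower Bounds

We now consider arbitrary planners that know the dynamics and rewards and have unlimited computation, but see $b_0$ only through $K$ scenarios. They may output any policy.

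### 5.1 Necessity of the Effective Size

A *profile* $\mathcal P$ is a finite rooted tree with probabilities $p(b)>0$, where $p(b_0)=1$. We require the exit probabilities $\mathrm{ex}(b)=p(b)-\sum_{b':\,b'^-=b}p(b')$ to be nonnegative. Definition (4) depends on a policy only through its profile, so $\|\mathcal P\|$ is well defined.

Fix $A$, $\gamma$, and $R_{\max}$. Let $\mathcal R_K(\mathcal P)$ be the minimax expected regret over finite POMDPs that have an optimal policy tree with profile $\mathcal P$.

**Theorem 5.1.** *For every profile and every $K$,*

$$\mathcal R_K(\mathcal P)\ge\frac M{60}\sum_{b\in\mathcal P}\gamma^{\Delta(b)}\min\Bigl\{\mathrm{ex}(b),\sqrt{\mathrm{ex}(b)\ln|A|/K}\Bigr\}.\tag{11}$$

*For every profile and all sufficiently large $K$,*

$$\mathcal R_K(\mathcal P)\ge\frac M{340}\sqrt{\frac{\|\mathcal P\|\ln|A|}{K(1+\ln|\mathcal P|)}}.\tag{12}$$

For a root with $n-1$ children, each of probability $1/(n-1)$, bound (11) equals $\frac{\gamma M}{60}\min\{1,\sqrt{(n-1)\ln|A|/K}\}$. Hence, for $\gamma\ge1/2$, the leading terms of (3) and Theorem 4.2 are minimax optimal up to an absolute constant.

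For complete $B$-ary trees with uniform branching and depths $0$ and $\lceil\log_BK\rceil$, bound (11) is $\Omega(MK^{-1/2})$ and $\Omega(MK^{-1/\kappa})$, respectively. Hence Corollary 4.3 is tight.

An online agent executes only the first action before it replans. Choosing that action can be just as hard.

**Theorem 5.2.** *Let $m,d\ge1$ and $|A|^d\ge4m^2$. For every planner there is a POMDP with an optimal policy of size $1+md$ on which the planner's first action loses at least*

$$\frac{\gamma^dM}{40}\min\Bigl\{1,\sqrt{md\ln|A|/K}\Bigr\}$$

*in expectation, even if all later actions are optimal.*

### 5.2 Benefits of Graded Regularization

Call $\pi\in\Pi_{\mathcal D}$ *size-optimal* if no member of $\Pi_{\mathcal D}$ of equal or smaller size has a larger empirical value. Every maximizer of $\hat V_\pi-\mathrm{pen}(|\pi|)$ with a nondecreasing penalty is size-optimal. This includes the DESPOT objective for every regularization constant, even one chosen in hindsight.

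**Theorem 5.3.** *Let $D\ge2$. For each $K$ there are a two-action POMDP and a default policy with the following properties.*

1. *An optimal policy $\pi^*$ has nodes only at depths $0$ and $1$, and $\|\pi^*\|\le4+\ln K$.*
2. *With probability tending to $1$ as $K\to\infty$, every size-optimal policy has regret at least $\gamma M/(20K^{1/3})$.*

By Theorem 4.2, the graded planner has expected regret $O(M\sqrt{\ln K/K})$ on these POMDPs.

## 6. Discussion

Our results concern the number of scenarios. The full DESPOT still has up to order $|A|^DK$ nodes, and the constants in (9) are conservative. We have not tested the regularizer experimentally. Since Theorem 4.1 holds for all graded policies, it also certifies those found by a heuristic search of a partial tree.

As in Ye et al., the upper bounds describe the policy returned at $b_0$, and they require a default policy that does not depend on the sample. Independence from $|Z|$ does not make every large observation space easy. If a good policy must react separately to many equally likely observations, its effective size is large and Theorem 5.1 applies.

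For an individual profile, a factor of order $\sqrt{1+\ln|\mathcal P|}$ remains between Theorem 4.2 and (12). We leave open how to close it.

## 7. Conclusions

Apart from the truncation error $\gamma^DM$, competing with a policy of size $n$ to accuracy $\epsilon M$ takes $O(n\ln|A|/\epsilon^2)$ scenarios. This is optimal in general and does not depend on the observation space. A graded regularizer replaces $n$ by the effective size without any tuning, and it can be polynomially better than every penalty based on size alone.

## Appendix A. Proofs

We rescale rewards so that $M=1$, and write $u_+=\max\{u,0\}$. We use two standard facts.

- **Hoeffding (1963).** A mean-zero variable $\sigma$ with values in an interval of length $2$ satisfies $\mathbb Ee^{t\sigma}\le e^{t^2/2}$ for all real $t$.
- **McDiarmid (1989).** Let $F$ be a function of $K$ independent variables that changes by at most $h/K$ when one variable changes. Then each of $F-\mathbb EF$ and $\mathbb EF-F$ exceeds $h\sqrt{\ln(1/\tau)/(2K)}$ with probability at most $\tau$.

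### Proof of Theorem 3.1

The usual estimate $\max\{e^x,\delta e^y\}\le e^x+\delta e^y$ loses about $\delta$ even at a node that few scenarios reach. The following lemma gives a loss that vanishes when $x$ and $y$ are close to zero.

**Lemma A.1.** *For bounded random variables $x,y$ and $\delta\in(0,1)$,*

$$\mathbb E(\delta e^y-e^x)_+\le\frac{\delta}{1-\delta}\Bigl(\mathbb Ee^x+\mathbb Ee^y-2e^{(\mathbb Ex+\mathbb Ey)/2}\Bigr).$$

**Proof.** For real $u,v$,

$$\frac\delta{1-\delta}(v-u)^2-(\delta v^2-u^2)=\frac{(\delta v-u)^2}{1-\delta}\ge0.$$

Thus $(\delta v^2-u^2)_+\le\frac\delta{1-\delta}(v-u)^2$. Put $u=e^{x/2}$ and $v=e^{y/2}$, take expectations, and apply Jensen's inequality to the cross term. $\square$

Write $f_i=f_i(\pi)\in[0,1]$ for the return of $\pi$ on scenario $i$.

**Lemma A.2.** *Fix the scenarios, and let $\sigma_1,\dots,\sigma_K$ be independent uniform signs. With the parameters of Theorem 3.1, the variable*

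$$W=\max_{\pi\in\Pi}\Bigl\{\sum_i(2\alpha\sigma_i-2\alpha^2)f_i-c|\pi|\Bigr\}$$

*satisfies $\mathbb Ee^W\le e^{\beta\alpha^2K}$.*

**Proof.** Define $W_b$ in the same way, summing over $i\in\Phi_b$ and maximizing over possibly empty subtrees rooted at $b$. Here $f_i$ is the entire return when the agent takes the actions in the history $b$ and then follows the subtree. Only the nodes of the subtree are charged.

Let $s=\alpha^2|\Phi_b|$. We prove $\mathbb Ee^{W_b}\le e^{\beta s}$ by induction from depth $D$ up to the root. Nodes with $\Phi_b=\emptyset$ have $W_b=0$.

Let $x$ be the objective of the empty subtree. Since $f_i^2\le f_i\le1$, we have $\mathbb Ee^x\le1$ and $\mathbb Ex\ge-2s$. This settles depth $D$, where $W_b=x$.

At smaller depths, $W_b=\max\{x,\max_a(y_a-c)\}$ with $y_a=\sum_zW_{baz}$. For fixed $a$ the summands involve disjoint sets of signs, so $\mathbb Ee^{y_a}\le e^{\beta s}$ by induction. Choosing empty subtrees at the children shows that $\mathbb Ey_a\ge-2s$.

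With $\delta=e^{-c}$, we have $e^{W_b}\le e^x+\sum_a(\delta e^{y_a}-e^x)_+$. Lemma A.1 gives

$$\mathbb Ee^{W_b}-1\le\frac{|A|\delta}{1-\delta}\bigl(1+e^{\beta s}-2e^{-2s}\bigr)\le\frac{|A|\delta}{1-\delta}\bigl(e^{\beta s}-1+4s\bigr)\le\frac{|A|(1+4/\beta)}{e^c-1}\bigl(e^{\beta s}-1\bigr).$$

The last fraction is at most $1$ by the choice of $c$. $\square$

**Proof of the theorem.** Let

$$\Psi=\sup_{\pi\in\Pi}\bigl\{\alpha K[(1-\alpha)\hat V_\pi-(1+\alpha)V_\pi]-c|\pi|\bigr\}.$$

Draw a second independent sample, with returns $f_i'$. Jensen's inequality allows us to replace $KV_\pi$ by $\sum_if_i'$. Swapping the $i$th scenarios of the two samples preserves their joint law. Therefore

$$\mathbb Ee^\Psi\le\mathbb E\exp\sup_\pi\Bigl\{\alpha\sum_i\sigma_i(f_i-f_i')-\alpha^2\sum_i(f_i+f_i')-c|\pi|\Bigr\}\le\mathbb Ee^{(W+W')/2}.$$

Here $W'$ is the variable of Lemma A.2 for the second sample and the signs $-\sigma_i$. By Cauchy–Schwarz, $\mathbb Ee^\Psi\le e^{\beta\alpha^2K}$. Markov's inequality gives $\Psi\le\beta\alpha^2K+\ln(1/\tau)$ with probability at least $1-\tau$. Rearranging proves the theorem. $\square$

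### Proof of Theorem 3.2

Obtain $\pi'\in\Pi_{\mathcal D}$ from $\pi$ by deleting the unvisited nodes and those of depth at least $D$. Then $|\pi'|\le|\pi|$ and $\hat V_{\pi'}\ge\hat V_\pi-\gamma^D$. By Theorem 3.1 and the optimality of $\hat\pi$, with probability at least $1-\tau/2$,

$$(1+\alpha)V_{\hat\pi}\ge(1-\alpha)(\hat V_\pi-\gamma^D)-\frac{\ln(2/\tau)+c|\pi|}{\alpha K}-\alpha\beta.$$

Also $\hat V_\pi\ge V_\pi-\sqrt{\ln(2/\tau)/(2K)}$ with probability at least $1-\tau/2$. A union bound finishes the proof. $\square$

### Proof of Theorem 4.1

Let $c_m=2\ln(5|A|4^m)$. A node $b$ with $\eta(b)=2^m\eta(b^-)$ has *price* $c_m/\eta(b)$. It collects a *toll* $4\gamma^{2\Delta(b)}(\eta(b)-\eta(b^-))$ from each scenario that visits it. Let $P$ be the total price of a graded policy, and let $o_i$ be the total toll of scenario $i$. By (9),

$$K\nu(\pi,\eta)=\sum_i(f_i-2o_i)-2P.\tag{13}$$

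Suppose that a scenario visits nodes $b_t,\dots,b_u$ of $\pi$, at depths $t,\dots,u$. Summation by parts and (8) bound their tolls by

$$4\Bigl[(1-\gamma^2)\sum_{j=t}^{u-1}\gamma^{2j}\eta(b_j)+\gamma^{2u}\eta(b_u)\Bigr]\le\frac{(1+\gamma)(\gamma^t-\gamma^u)+\gamma^u}{4}\le\frac{\gamma^t}2.\tag{14}$$

Define the *increment* of a scenario at time $j$ as $\gamma^j\bigl(R(s_j,a_j)-(1-\gamma)/2\bigr)$ minus the toll paid at that time, if any. The increments of scenario $i$ sum to $g_i=f_i-1/2-o_i$. By (14), their absolute values from time $t$ onward sum to at most $\gamma^t$.

Now fix the scenarios, a node $b$ of depth $t\le D$, and a rate $\eta$ for its parent. For a possibly empty graded subtree at $b$, define $g_i$, $o_i$, and $P$ by counting only from $b$ onward. For $i\in\Phi_b$, let $G_i\le\gamma^t$ be the largest possible sum of absolute increments of scenario $i$ from $b$ onward, over all such subtrees. Put

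$$v(b,\eta)=\sum_{i\in\Phi_b}G_i^2\le\gamma^{2t}|\Phi_b|,\qquad W(b,\eta)=\max\Bigl\{\sum_{i\in\Phi_b}(\sigma_ig_i-o_i)-P\Bigr\},$$

where the maximum is over the same subtrees.

**Lemma A.3.** *Let the $\sigma_i$ be independent mean-zero variables, each with values in an interval of length $2$. Then $\mathbb Ee^{\eta W(b,\eta)}\le e^{\eta^2v(b,\eta)}$.*

**Proof.** We use induction from depth $D$ upward, for all such distributions at once. Write $W=W(b,\eta)$, $v=v(b,\eta)$, and $s=\eta^2v$. The objective $X$ of the empty subtree is linear in $\sigma$, so

$$\mathbb EX=0,\qquad\mathbb Ee^{\theta X}\le e^{\theta^2v/2}\quad\text{for all real }\theta.\tag{15}$$

This settles depth $D$.

*Step 1: a fixed action and rate.* Give $b$ the action $a$ and an allowed rate $\eta'=2^m\eta$. Let $r_i$ be the resulting increment at time $t$. Let $G_i'$ be the quantity $G_i$ at the child reached by scenario $i$, with parent rate $\eta'$. Then $|r_i|+G_i'\le G_i$. Define

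$$Y=Y_{a,m}=\sum_{i\in\Phi_b}\sigma_ir_i+\sum_zW(baz,\eta').$$

We claim that

$$\mathbb EY\ge0,\qquad\mathbb Ee^{\eta'Y}\le e^{\eta'^2v}.\tag{16}$$

The first inequality follows by choosing empty subtrees at the children.

For the second, tilt the law of $\sigma$ by a density proportional to $\exp(\eta'\sum_i\sigma_ir_i)$. The normalizing constant is at most $\exp(\eta'^2\sum_ir_i^2/2)$. Under the tilted law the $\sigma_i$ remain independent and stay in the same intervals. Their means satisfy $|\mu_i|\le\eta'|r_i|$, because the derivative of a tilted mean is a tilted variance, which is at most $1$.

Replacing $\sigma_i$ by $\sigma_i-\mu_i$ changes $\sum_zW(baz,\eta')$ by at most $\sum_i|\mu_i|G_i'$. The induction hypothesis applies to these centered variables, and different children are independent. Hence

$$\mathbb Ee^{\eta'Y}\le\exp\Bigl(\eta'^2\sum_i\bigl(r_i^2/2+|r_i|G_i'+G_i'^2\bigr)\Bigr)\le e^{\eta'^2v}.$$

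The best objective for this action and rate is

$$U_{a,m}=Y-4\gamma^{2t}|\Phi_b|(\eta'-\eta)-c_m/\eta'.$$

Since $W$ is the maximum of $X$ and the $U_{a,m}$,

$$e^{\eta W}\le e^{\eta X}+\sum_{a,m}E_{a,m},\qquad E_{a,m}=\bigl(e^{\eta U_{a,m}}-e^{\eta X}\bigr)_+.\tag{17}$$

*Step 2: the rate is unchanged.* For $m=0$, apply Lemma A.1 with $x=\eta X$, $y=\eta Y$, and $\delta=(5|A|)^{-2}$. Using (15), (16), and $e^{s/2}-1\le(e^s-1)/2$, we get

$$\sum_a\mathbb EE_{a,0}\le\frac{|A|}{25|A|^2-1}\cdot\frac32(e^s-1)\le\frac{e^s-1}{33}.$$

*Step 3: the rate increases.* For $m\ge1$, put

$$\theta=\eta'/2\ge\eta,\qquad s'=\eta'^2v=4^ms,\qquad\delta_m=e^{-c_m/2}=\frac1{5|A|4^m}\le\frac1{40}.$$

Since $\eta'-\eta\ge\eta'/2$, we have $4\theta\gamma^{2t}|\Phi_b|(\eta'-\eta)\ge s'$. Convexity gives $(e^{\eta u}-1)_+\le(\eta/\theta)(e^{\theta u}-1)_+$ for all real $u$. Taking $u=U_{a,m}-X$ yields

$$E_{a,m}\le2^{1-m}\bigl(\delta_me^{-s'}e^y-e^x\bigr)_+,\qquad x=\eta X,\quad y=\theta Y-(\theta-\eta)X.$$

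Both $x$ and $y$ have nonnegative means, and $\mathbb Ee^x\le e^{s'/8}$. By Cauchy–Schwarz, (15), and (16),

$$\mathbb Ee^y\le\bigl(\mathbb Ee^{\eta'Y}\bigr)^{1/2}\bigl(\mathbb Ee^{-(\eta'-2\eta)X}\bigr)^{1/2}\le e^{3s'/4}.$$

Since $e^{s'/8}+e^{3s'/4}-2\le e^{s'}-1$, Lemma A.1 gives

$$\mathbb EE_{a,m}\le2^{1-m}\cdot\frac{40}{39}\,\delta_m(1-e^{-s'})\le2^{1-m}\cdot\frac{40}{39}\cdot\frac{s}{5|A|}.$$

The sum over $a$ and $m\ge1$ is at most $16s/39\le\frac{16}{39}(e^s-1)$.

Substituting Steps 2 and 3 into (17), we conclude that

$$\mathbb Ee^{\eta W}-1\le\Bigl(\frac12+\frac1{33}+\frac{16}{39}\Bigr)(e^s-1)\le e^s-1.\qquad\square$$

**Proof of the theorem.** Let $\Psi=\sup\{\nu(\pi,\eta)-V_\pi\}$, over all graded policies. Draw a second independent sample, marked by primes. Observe that

$$f_i-2o_i-f_i'=(g_i-g_i')-(o_i+o_i').$$

The set of graded policies and their prices do not depend on the sample. By (13), Jensen's inequality, and random swapping,

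$$K\,\mathbb E\Psi\le\mathbb E\sup\Bigl\{\sum_i\bigl[\sigma_i(g_i-g_i')-o_i-o_i'\bigr]-2P\Bigr\}\le2\,\mathbb EW(b_0,\eta_0),$$

where the $\sigma_i$ are uniform signs. Lemma A.3 and Jensen's inequality give $\mathbb EW(b_0,\eta_0)\le\eta_0K$. Thus $\mathbb E\Psi\le2/\sqrt K$.

By (14), $f_i-2o_i\in[-1,1]$. McDiarmid's inequality with $h=2$ completes the proof. $\square$

### Proof of Theorem 4.2 and Corollary 4.3

Write $L=\ln(5|A|)\ge\ln10$. We first turn a weighting into a graded policy.

**Lemma A.4.** *Let $w$ be a weighting of $\pi$. Let $\bar w=\mathbb E[w(b_*)]$, let $C$ be the sum in (4), and suppose that both are finite. There is a graded policy $(\pi',\eta)$, independent of the sample, such that*

$$\mathbb E\,\nu(\pi',\eta)\ge V_\pi-\gamma^D-19/\sqrt K-36\sqrt{LC\bar w/K}.$$

*The term $\gamma^D$ can be dropped if $\pi$ has no node of depth $D$.*

**Proof.** Fix $\theta>0$. For $b\in\pi$, let $\eta(b)$ be the least element of $\{\eta_0,2\eta_0,4\eta_0,\dots\}$ that is at least $\theta w(b)$. Then $\eta$ is nondecreasing along paths, and $\eta(b)\le\eta_0+2\theta w(b)$. For $b\neq b_0$, we also have $\eta(b)/\eta(b^-)\le2w(b)/w(b^-)$.

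Call a node *bad* if its depth is $D$ or if $\eta(b)\gamma^{\Delta(b)}>1/16$. Let $F$ be the set of bad nodes with no bad proper ancestor. Obtain $\pi'$ by deleting the subtrees rooted in $F$. The weights on $\pi'$ are bounded and $C<\infty$, so $\pi'$ is finite. Thus $(\pi',\eta)$ is a graded policy. We bound three losses.

*Truncation.* We have $V_\pi-V_{\pi'}\le\sum_{b\in F}p(b)\gamma^{\Delta(b)}$. The nodes of depth $D$ contribute at most $\gamma^D$. The others contribute at most

$$16\sum_{b\in F}p(b)\gamma^{2\Delta(b)}\eta(b)\le16\,\mathbb E[\eta(b_*)]\le16\eta_0+32\theta\bar w.$$

The first inequality holds because the events "$b$ is visited and $\zeta\ge\Delta(b)$", for $b\in F$, are disjoint, and each implies $\eta(b_*)\ge\eta(b)$.

*Tolls.* Since $\mathbb E|\Phi_b|=Kp(b)$, identity (5) bounds the expected sum of the second terms of (9) by $8(\mathbb E[\eta(b_*)]-\eta_0)\le16\theta\bar w$.

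*Prices.* At the root, $8\ln(\eta(b_0)/\eta_0)/(K\eta(b_0))\le8/(eK\eta_0)\le3\eta_0$. Since $4L+8\ln2\le6.5L$ and $8\le6.5L$, the remaining parts of the first terms of (9) sum to at most $6.5LC/(\theta K)$.

The total is at most $\gamma^D+19\eta_0+48\theta\bar w+6.5LC/(\theta K)$. Minimize over $\theta$ and use $2\sqrt{48\cdot6.5}<36$. $\square$

**Proof of the theorem.** Let $\hat\nu$ be the maximum of $\nu$. By (13) and (14), McDiarmid's inequality applies to $\hat\nu$ with $h=2$. Combine this with Theorem 4.1, allowing each a failure probability of $\tau/2$. With probability at least $1-\tau$,

$$V_{\hat\pi}\ge\mathbb E\hat\nu-2/\sqrt K-\sqrt{8\ln(2/\tau)/K}.$$

This event does not involve $\pi$. For every $\pi$ with $\|\pi\|<\infty$, Lemma A.4 and an infimum over weightings give

$$\mathbb E\hat\nu\ge V_\pi-\gamma^D-19/\sqrt K-36\sqrt{L\|\pi\|/K}.$$

Finally, $21\le14\sqrt{L\|\pi\|}$, because $\|\pi\|\ge1$. $\square$

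**Proof of the corollary.** Represent the optimal policy by its nodes of positive probability. If $\kappa<2$, then $\gamma\sqrt B<1$, and (7) bounds its effective size by a constant.

If $\kappa>2$, keep only the nodes of depth less than $d=\max\{1,\lceil\log_BK\rceil\}$. This loses at most $\gamma^d\le K^{-1/\kappa}$. By (7), the resulting tree satisfies $\sqrt{\|\pi\|/K}=O(\gamma^d\sqrt{B^d/K})=O(\gamma^d)$.

In both cases, apply Theorem 4.2 and integrate the tail. $\square$

### Proof of Theorem 5.1 and Theorem 5.2

Both proofs use a standard second-moment bound on guessing.

**Lemma A.5.** *Let $\xi$ be uniform on a finite set $\Xi$. Given $\xi=u$, let the data have density $\Lambda_u$ with respect to a fixed probability measure $P_0$, where $\mathbb E_0\Lambda_u^2\le\chi$. Then any guess of $\xi$ is correct with probability at most $\sqrt{\chi/|\Xi|}$.*

**Proof.** The probability is at most $|\Xi|^{-1}\mathbb E_0\max_u\Lambda_u\le|\Xi|^{-1}\bigl(\sum_u\mathbb E_0\Lambda_u^2\bigr)^{1/2}$. $\square$

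**Proof of Theorem 5.1.** Let $\psi$ map each node of $\mathcal P$ to itself or to one of its descendants. Put $I_b=\psi^{-1}(b)$, $n_b=|I_b|$, and $H=\lceil1/(1-\gamma)\rceil$.

*Construction.* A secret $\xi\in A^{\mathcal P}$ determines the initial belief and nothing else. The start state contains a path from the root, which ends at $b$ with probability $\mathrm{ex}(b)$. It also contains an independent uniform residue $U$ modulo $H$. A node on the path is *active* if it is the last one or if its depth is congruent to $U$. Thus $b$ is active with probability

$$r(b)=\mathrm{ex}(b)+\bigl(p(b)-\mathrm{ex}(b)\bigr)/H>0.$$

For each active $b$ with $n_b\ge1$, the start state contains independent $\{0,1\}$-valued coins indexed by $A^{I_b}$. They are fair, except that the coin indexed by $\xi|_{I_b}$ has mean $1/2+\epsilon_b$, where

$$\epsilon_b=\min\Bigl\{\frac12,\sqrt{\frac{n_b\ln|A|}{8Kr(b)}}\Bigr\}.$$

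Whatever the actions, the observations reveal the path one edge at a time and then repeat an end symbol. The state records the time and the actions taken. Starting at time $\Delta(b)$, each active node $b$ with $n_b\ge1$ pays for $H$ steps. The payment per step is $R_{\max}/2$ times the coin indexed by the agent's actions at the nodes of $I_b$.

At most two nodes pay at once, so rewards lie in $[0,R_{\max}]$. The process is absorbed once the path and all payments have ended, so the POMDP is finite. The policy that plays $\xi$ is optimal and has profile $\mathcal P$.

*Regret.* A deterministic policy selects one action at each node of $\mathcal P$. For a randomized policy, condition on its randomness. Each $b$ for which the selection differs from $\xi$ on $I_b$ adds $r(b)\epsilon_b\gamma^{\Delta(b)}(1-\gamma^H)/2$ to the regret.

Draw $\xi$ uniformly and condition on its coordinates outside $I_b$. Let $P_0$ be the law of the sample when all coins of $b$ are fair. Lemma A.5 applies with

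$$\chi=\bigl(1+4\epsilon_b^2r(b)\bigr)^K\le|A|^{n_b/2}.$$

The selection on $I_b$ is therefore wrong with probability at least $1-2^{-1/4}$. We have $\gamma^H\le1/e$ and $(1-2^{-1/4})(1-1/e)/(2\sqrt8)>1/60$. Hence

$$\mathcal R_K(\mathcal P)\ge\frac1{60}\sum_b\gamma^{\Delta(b)}\min\Bigl\{r(b),\sqrt{r(b)n_b\ln|A|/K}\Bigr\}.\tag{18}$$

Taking $\psi$ to be the identity proves (11), since $r(b)\ge\mathrm{ex}(b)$.

*Choice of $\psi$ for (12).* Since $1-\gamma^2\le4/H$, the probability $q(b)=\Pr(b_*=b)$ satisfies

$$0<q(b)=\gamma^{2\Delta(b)}\bigl[\mathrm{ex}(b)+(1-\gamma^2)(p(b)-\mathrm{ex}(b))\bigr]\le4\gamma^{2\Delta(b)}r(b).$$

Choose $\psi$ to maximize $\Gamma=\sum_b\sqrt{q(b)n_b}$. For large $K$, each minimum in (18) is attained by its second argument. Then

$$\mathcal R_K(\mathcal P)\ge\frac{\Gamma}{120}\sqrt{\ln|A|/K}.\tag{19}$$

It remains to compare $\Gamma$ with $\|\mathcal P\|$. Let $u(x)$ be the maximum of $\sqrt{q(b')/(n_{b'}+1)}$ over the nodes $b'$ of the subtree rooted at $x$. This function is nonincreasing along paths.

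Suppose that we reassign $x$ from $b=\psi(x)$ to another node $b'$ of its subtree. The term of $b'$ in $\Gamma$ gains at least $\frac12\sqrt{q(b')/(n_{b'}+1)}$, and the term of $b$ loses at most $\sqrt{q(b)/n_b}$. Maximality gives $u(x)\le2\sqrt{q(b)/n_b}$, and so $\sum_xu(x)\le2\Gamma$. Moreover,

$$\sum_b\frac{q(b)}{u(b)}\le\sum_b\sqrt{q(b)(n_b+1)}\le\Gamma+\sum_b\sqrt{q(b)}\le2\Gamma,$$

where the last step compares $\psi$ with the identity.

Take the weighting $w(b)=\min\{|\mathcal P|,u(b_0)/u(b)\}$. Then $\mathbb E[w(b_*)]\le2\Gamma u(b_0)$, and

$$\sum_b\frac1{w(b)}\le1+\sum_b\frac{u(b)}{u(b_0)}\le\frac{4\Gamma}{u(b_0)}.$$

Each logarithm in (4) is at most $\ln|\mathcal P|$, so $\|\mathcal P\|\le8\Gamma^2(1+\ln|\mathcal P|)$. Together with (19) and $120\sqrt8<340$, this proves (12). $\square$

**Proof of Theorem 5.2.** Draw secrets $\xi_0\in A$ and $\xi_1,\dots,\xi_m\in A^d$ uniformly and independently. The start state contains a uniform $z\in\{1,\dots,m\}$ and independent coins indexed by $A^{d+1}$. All coins are fair, except that the one indexed by $(\xi_0,\xi_z)$ has mean $1/2+\epsilon$, where

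$$\epsilon=\min\Bigl\{1/2,\sqrt{md\ln|A|/(8K)}\Bigr\}.$$

The first observation is $z$, and later observations are constant. The reward is zero before time $d$. From then on, it is $R_{\max}$ times the coin indexed by the first $d+1$ actions. An optimal policy has size $1+md$, and any first action other than $\xi_0$ loses $\gamma^d\epsilon$.

Let $\Lambda_a$ be the density of the sample given $\xi_0=a$, relative to the law with fair coins. Expand $\Lambda_a^2$ over two independent copies of $(\xi_1,\dots,\xi_m)$. The number $Q$ of indices at which the copies agree is binomial with parameters $m$ and $|A|^{-d}$. Thus

$$\mathbb E_0\Lambda_a^2=\mathbb E(1+4\epsilon^2Q/m)^K\le\mathbb E|A|^{dQ/2}\le(1+|A|^{-d/2})^m\le e^{1/2}.$$

By Lemma A.5, the first action is wrong with probability at least $1-\sqrt{e^{1/2}/2}>0.09$. Since $0.09/\sqrt8>1/40$, some choice of secrets gives the stated loss. $\square$

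### Proof of Theorem 5.3

Let $n=\lfloor K^{1/3}\rfloor$ and $A=\{0,1\}$. The default policy always plays $0$. The first two steps determine a number $x\in[0,1]$. The reward is $0$ at time $0$ and $R_{\max}x$ afterwards, so the return is $\gamma x$. We set $x=1/2$ except in the following cases.

- After first action $1$, each of $n$ *rare* observations occurs with probability $1/(10n^2)$. A null observation occurs otherwise. Playing $1$ after a rare observation gives $x=1$.
- After first action $0$, the observation is uniform on $4n$ *decoys*. Playing $1$ after a decoy makes $x$ a fair coin in $\{0,1\}$.

The optimal value is $\gamma/2+\gamma/(20n)$. It is attained by a root with $n$ rare children, and (6) gives $\|\pi^*\|\le4+\ln K$.

Let $N_z$ be the number of scenarios that produce the rare observation $z$. Its mean is $(1+o(1))n/10$. By a Chernoff bound and a union bound, all $N_z$ are at most $n/5$ with probability tending to $1$.

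For a decoy $z$, let $S_z$ be the number of ones minus the number of zeros among the coins of the scenarios that produce it. This is a sum of $K$ independent mean-zero variables bounded by $1$, with total variance $K/(4n)=(1+o(1))n^2/4$. Sums for distinct decoys are uncorrelated. By the Lindeberg central limit theorem, each pair $(2S_z/n,2S_{z'}/n)$ converges to a pair of independent standard normals.

The decoys are exchangeable. Chebyshev's inequality therefore shows that the fraction of decoys with $S_z>n/5$ converges in probability to $\Pr(\mathcal N(0,1)>0.4)>1/3$. With probability tending to $1$, there are at least $n$ such decoys.

Suppose that both events occur. A policy of value above $\gamma/2$ plays $1$ at the root and at $k$ rare children, for some $1\le k\le n$. Its size is at least $k+1$, and its empirical value is at most $\gamma/2+\gamma kn/(10K)$.

Now consider the policy that plays $0$ at the root and $1$ at $k$ decoys with $S_z>n/5$. It has size $k+1$ and empirical value $\gamma/2+\gamma\sum_zS_z/(2K)$, where the sum is over those $k$ decoys. This is strictly larger. Hence every size-optimal policy has value at most $\gamma/2$, and its regret is at least $\gamma/(20n)\ge\gamma/(20K^{1/3})$. $\square$

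## Appendix B. Pseudocode for the Graded Planner

**Input:** belief $b_0$, number of scenarios $K$, height $D$, default policy $\pi_0$.

1. Sample $K$ scenarios and build $\mathcal D$, recording $|\Phi_b|$, $\rho(b,a)$, and $\ell_0(b)$.
2. Working from depth $D$ up to the root, evaluate (10) for each node and each possible parent rate. Store the maximizing choices.
3. Starting from $(b_0,\eta_0)$, follow the stored choices. End a branch whenever the choice is $\ell_0(b)$.
4. Return the resulting policy tree $\hat\pi$.
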